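# From Moment Conditions to Gaussian White Noise in Time Series Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary, geometrically mixing regressions with martingale difference errors. The design density and the variance function are unknown, Lipschitz and positive. The error law is otherwise restricted only by a conditional moment of order $p>2$. The regression function has Hölder smoothness $s$ on a $d$-dimensional cube. We prove that one randomized transformation can turn all such data into Gaussian white noise, in total variation and at the cost of a vanishing fraction of the sample, if and only if $s>d(p-1)/\{2(p-2)\}$. Above this threshold, every white noise procedure with bounded loss has a time series counterpart with the same asymptotic risk. Between $d/2$ and the threshold, we find the exact exponent of the attainable Gaussian sample size.

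## 1. INTRODUCTION

Let a stationary and geometrically mixing series $(X_t,Y_t)\in\mathbb R^d\times\mathbb R$ satisfy

$$Y_t=m(X_t)+\epsilon_t,\qquad E(\epsilon_t\mid\mathcal F_{t-1})=0,\qquad t=1,\dots,n, \tag{1.1}$$

where $\mathcal F_{t-1}$ is generated by $X_t$ and the earlier observations. The regressors may include lagged responses. Write $f$ for the density of $X_t$ and $\sigma^2(x)=E(\epsilon_t^2\mid X_t=x)$. Both are unknown, and are assumed Lipschitz and positive on $S=[0,1]^d$. The object of interest is $m$ on $S$.

The benchmark for inference on $m$ is the white noise model

$$dZ(x)=m(x)\,dx+\iota(x)^{-1/2}dW(x),\qquad x\in S, \tag{1.2}$$

with information density $\iota=nf/\sigma^2$. We denote the law of $Z$ by $\mathbb W(m,\iota)$. The theory of optimal adaptive testing was built in white noise (Spokoiny 1996; Ingster and Suslina 2003). Horowitz and Spokoiny (2001) carried its rate over to independent regression data. Guay and Guerre (2006) and Chen and Gao (2007) treated time series, the latter by empirical likelihood. Each of these papers shows that one particular statistic behaves as if the errors were Gaussian. We ask whether moment conditions can justify this for all procedures at once.

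Le Cam's theory answers such questions when a likelihood is available. Brown and Low (1996), Reiß (2008) and Jirak, Meister and Rohde (2026) treat Gaussian regression, and Grama and Nussbaum (2002) treat regular error densities. For Gaussian regression on a cube, the classical smoothness condition is $s>d/2$. The closest result for time series is that of Grama and Neumann (2006). It concerns first order autoregressions with a known smooth innovation density and $s>5/2$, on shrinking neighbourhoods of a known function. Cai and Zhou (2009) use local medians to allow an unknown error density, with independent and identically distributed errors.

Model (1.1) has no likelihood. Its errors may be discrete, and their conditional law may change irregularly with the regressor and with the past. Assume only that they have a conditional moment of order $p>2$, in the sense of Assumption A.1(iii), and that $m$ has Hölder smoothness $s$. We show that the data can be converted into (1.2), with $\iota=\{1-o(1)\}nf/\sigma^2$, exactly when

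$$s>s^*=\frac d2\cdot\frac{p-1}{p-2}. \tag{1.3}$$

The conversion is global and needs no knowledge of $f$, $\sigma$ or the error law. When (1.3) fails, no fixed positive fraction of this information can be converted, even for independent observations.

The result is a reduction in one direction, since particular error laws carry more information than Gaussian ones. For minimax problems about $m$ with bounded loss, however, it yields matching bounds in both directions. It is thus a global, nonparametric counterpart of the efficiency bound of Chamberlain (1987) for conditional moment restrictions.

The construction starts from the product $\prod_t(1+\lambda\cdot y_t)$. For real $\lambda$ this is the dual form of empirical likelihood (Mykland 1995), and for imaginary $\lambda$ it is the device behind McLeish's (1974) central limit theorem. We put $\lambda=-\nabla$, apply the resulting operator to the normal density, and sample from the outcome. Sampling from a nearly positive signed kernel is also the approach of Lou, Bresler and Pananjady (2024) to reductions between specified families. Inverting $1-\mu\cdot\nabla$ by an exponential convolution is classical (Hirschman and Widder 1955). Our weights are a blockwise form of the online debiasing of Deshpande, Mackey, Syrgkanis and Taddy (2018). The lower bound hides a mean in rare outliers, as in Devroye, Lerasle, Lugosi and Oliveira (2016).

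Section 2 defines the transformation and Section 3 states its properties. Section 4 returns to specification testing. The assumptions and proofs are in the appendix.

## 2. THE GAUSSIANIZING TRANSFORMATION

Fix a dimension $J$ and a large number $\ell$. Call a finite family of vectors $y_t\in\mathbb R^J$ *admissible* if

$$\max_t|y_t|\le \ell^{-10},\qquad \sum_t y_ty_t^{\top}\preceq(1-\ell^{-1})I. \tag{2.1}$$

With $\phi$ the standard normal density on $\mathbb R^J$, put

$$T(z)=\Big\{\prod_t(1-y_t\cdot\nabla)\Big\}\phi(z). \tag{2.2}$$

This function integrates to one. If the $y_t$ are martingale differences, then $E\,T(z)=\phi(z)$ exactly, whatever their distribution. Lemma A.2 shows that $T$ is positive on the ball of radius $\ell$ about $\sum_ty_t$ and negligible outside it. We can therefore sample from the probability density

$$\bar T(z)\ \propto\ T(z)\,1\Big\{\Big|z-\sum_ty_t\Big|\le\ell\Big\}. \tag{2.3}$$

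To apply this to (1.1), let $s>d/2$ and $p>2$, and define

$$\kappa=\frac d{4s}+\frac p{2(p-1)}.$$

Condition (1.3) is equivalent to $\kappa<1$. We aim at a Gaussian sample size $\nu=n^\gamma$, where $0<\gamma\le1$ and $\gamma\kappa<1$. Choose $a>0$ with $(1+a)d<2s$ and $(1+a)\gamma\kappa<1$, and set

$$\ell=\log n,\qquad K=\lceil\nu^{(1+a)/(2s)}\rceil^d,\qquad \tau=\nu^{(1+a)/(2p-2)}. \tag{2.4}$$

Partition $S$ into $K$ equal cubes $B$ with centres $x_B$. Let $r=\lceil s\rceil-1$, and let $J$ be the dimension of the polynomials of degree at most $r$. Rescale a fixed orthonormal basis of these polynomials to obtain $\psi_B:B\to\mathbb R^J$ with $K\int_B\psi_B\psi_B^\top=I$. Set $\psi_B=0$ outside $B$. Let $\Pi$ be the $L^2(S)$ projection onto the resulting piecewise polynomials.

Divide $\{1,\dots,n\}$ into consecutive intervals $I_0,I_1,\dots,I_q$, where $q=\lceil\ell\rceil$. All except $I_1$ have length $\lfloor n/\ell^3\rfloor$. With $n_j=|I_j|$, this gives $n_1=n\{1-O(\ell^{-2})\}$. Write $[y]_b=\max\{-b,\min(y,b)\}$.

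The transformation has four steps.

**1. Pilot estimates.** Use the observations in $I_0$ and a second partition of $S$, into $K_0=\lceil n^{1/(2d)}\rceil^d$ equal cubes. On each of these cubes:

- $\hat f$ is the histogram estimate;
- $\hat m$ is the least squares polynomial of degree at most $r$ fitted to $[Y_t]_{n^{1/4}}$;
- $\hat\sigma^2(x)$ is the average of $\min(Y_t^2,n^{1/4})$ over the cube, minus $\hat m^2(x)$.

If a fit is not unique, or if $\hat f$ or $\hat\sigma^2$ is not everywhere positive, use $\hat m=0$ and $\hat f=\hat\sigma^2=1$ instead. Let $\hat g$ be the function equal on $B$ to

$$\hat g_B=(1-3/\ell)\,\hat f(x_B)/\hat\sigma^2(x_B),$$

and put $A_B=(\nu\hat g_B/K)^{1/2}$.

**2. Predictable weights.** Let $R_{B0}=I$. For $1\le j\le q$ put

$$N_{Bj}=\frac{n_j\hat f(x_B)}K,\qquad G_{Bj}=\frac1{N_{Bj}}\sum_{t\in I_j}\psi_B\psi_B^\top(X_t),\qquad R_{Bj}=R_{B,j-1}(I-G_{Bj}).$$

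For $t\in I_j$ with $X_t\in B$, put

$$w_t=\frac{A_B}{N_{Bj}}R_{B,j-1}\psi_B(X_t),\qquad U_t=[Y_t-\hat m(X_t)]_\tau,\qquad y_t=w_tU_t .$$

As a safeguard, replace $w_t$ by zero unless $\tau|w_t|\le\ell^{-10}$ and the earlier vectors of the same cube satisfy $\sum_u y_uy_u^\top\preceq(1-2/\ell)I$. Then $w_t$ is $\mathcal F_{t-1}$-measurable, and the family belonging to each cube is always admissible. Below, $\sum_{t\sim B}$ denotes summation over $t>n_0$ with $X_t\in B$.

**3. Sampling.** Independently for each $B$, draw $V_B$ from the density (2.3) of its family. Set

$$\hat\beta_B=A_B^{-1}\Big\{V_B+\sum_{t\sim B}w_t\hat m(X_t)\Big\}.$$

**4. Completion.** With an independent standard white noise $W$, output $\hat g$ and the process

$$Z(h)=\sum_B\int h\,\psi_B^\top\hat\beta_B+W\big\{(\nu\hat g)^{-1/2}(h-\Pi h)\big\},\qquad h\in L^2(S).$$

The results below are asymptotic, and the powers of $\ell$ have not been tuned for practical sample sizes. For small $n$ the output may be defined arbitrarily.

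## 3. MAIN RESULTS

The first theorem is a finite sample property of (2.3). It requires neither stationarity nor mixing.

**Theorem 3.1.** *Let $\ell$ exceed a constant depending only on $J$. Let $y_1,\dots,y_N\in\mathbb R^J$ be adapted to a filtration $(\mathcal G_t)$, and put $\mu_t=E(y_t\mid\mathcal G_{t-1})$. Suppose that predictable labels $B_t\in\{1,\dots,K\}$ divide these vectors into $K$ almost surely admissible families. Given $\mathcal G_N$, draw $V_1,\dots,V_K$ independently from the corresponding densities (2.3). Let $\eta_1,\dots,\eta_N$ be standard exponential variables, independent of each other and of everything else. Then, jointly with $\mathcal G_0$, the vector*

$$\Big(V_B-\sum_{t:B_t=B}\mu_t\eta_t\Big)_{B\le K}$$

*is within total variation distance $Ke^{-\ell^2/5}$ of a standard normal vector independent of $\mathcal G_0$.*

The bound has no skewness or kurtosis term. This is what permits the number of cubes to be nearly as large as $n$.

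Let $\mathcal P=\mathcal P(s,p,L)$ be the set of laws satisfying Assumptions A.1 and A.2. These require geometric mixing, martingale difference errors with a conditional moment of order $p>2$, Lipschitz and positive $f$ and $\sigma^2$, and $m$ in the Hölder ball $\mathcal H(s,L)$. The positive constants $C$ and $c$ may change from line to line, but never depend on $n$ or on $P\in\mathcal P$.

**Theorem 3.2.** *Let $s>d/2$, $p>2$, $0<\gamma\le1$ and $\gamma\kappa<1$. For every $P\in\mathcal P$, the output of Section 2 satisfies*

$$d_{TV}\{(\hat g,Z),(\hat g,Z^*)\}\le Cn^{-c},$$

*where $Z^*$ has conditional law $\mathbb W(m,n^\gamma\hat g)$ given $\hat g$. Moreover, with probability at least $1-Cn^{-c}$,*

$$\Big(1-\frac4{\log n}\Big)\frac f{\sigma^2}\le\hat g\le\frac f{\sigma^2}\quad\text{on }S. \tag{3.1}$$

*In particular, $\gamma=1$ is allowed whenever $s>s^*$.*

The restriction $\gamma\kappa<1$ cannot be removed by any other method.

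**Theorem 3.3.** *Let $s>0$, $p>2$, $c_0>0$, $0<\gamma\le1$ and $\gamma\kappa\ge1$. For any randomized transformations $\tilde Z_n$ of the $n$ observations,*

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}\ d_{TV}\{\tilde Z_n,\mathbb W(m,c_0n^\gamma)\}>0 .$$

*The limit is one if $\gamma\kappa>1$. Both statements remain true when $\mathcal P$ is restricted to independent pairs with $f=\sigma=1$.*

An information density bounded below can be reduced to a constant by adding noise. Theorems 3.2 and 3.3 are therefore converse to each other. A Gaussian sample size of order $n$ is attainable if and only if $s>s^*$. For $d/2<s\le s^*$, the size $n^\gamma$ is attainable if and only if $\gamma<1/\kappa$.

The next theorem shows that the density $f/\sigma^2$ in (3.1) is the right one. Fix $f$ and $\sigma$ satisfying Assumption A.1(iv). Take any set $\mathcal H_n\subset\mathcal H(s,L)$ and any loss with values in $[0,1]$ that depends on $m$ and the action. The loss and the action space may vary with $n$, and randomized decisions are allowed. Let $\mathcal R_n$ be the minimax risk over all $P\in\mathcal P$ with these $f,\sigma$ and with $m\in\mathcal H_n$. Let $\mathcal R_n^*(b)$ be the minimax risk over $\mathcal H_n$ in the model $\mathbb W(m,bnf/\sigma^2)$.

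**Theorem 3.4.** *Let $p>2$ and $s>s^*$. Suppose that $L$ is large enough for conditionally $N(0,\sigma^2(X_t))$ errors to satisfy Assumption A.1(iii). Then*

$$\mathcal R_n^*\Big(1+\frac1{\log n}\Big)-Cn^{-c}\ \le\ \mathcal R_n\ \le\ \mathcal R_n^*\Big(1-\frac4{\log n}\Big)+Cn^{-c},$$

*where $C$ and $c$ do not depend on $\mathcal H_n$ or on the loss.*

Minimax rates, exact constants and limiting power functions thus pass from (1.2) to (1.1), whenever they are expressed through bounded losses and are stable under replacing $n$ by $n\{1+O(1/\log n)\}$. The transformation uses $s$ only as a lower bound on smoothness, so procedures that adapt to greater smoothness pass over as well.

When $S$ is a cube, Assumption A.1 of Chen and Gao implies our Assumption A.1 with $p=3$. Indeed, their conditions give $E(|\epsilon_t|^3\mid\mathcal F_{t-1})^2\le\sigma^2(X_t)E(\epsilon_t^4\mid\mathcal F_{t-1})$, and they bound $E(\epsilon_t^4\mid X_t)$ on $S$. Condition (1.3) then reads $s>d$. If $\epsilon_t=\sigma(X_t)e_t$, with identically distributed $e_t$ independent of $\mathcal F_{t-1}$ and having all moments, every $s>d/2$ is covered.

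## 4. APPLICATION TO SPECIFICATION TESTING

Let $s>s^*$ and take $\gamma=1$. By Theorem 3.2, any test designed for (1.2) with a known information density can be applied to $(n\hat g,Z)$. Its rejection probability is then within $Cn^{-c}$ of the Gaussian one, averaged over $\hat g$, uniformly on $\mathcal P$. This holds for any null hypothesis about $m$.

For an explicit example, test $m\in\mathcal M$, where $\mathcal M\subset L^2(S)$ is a fixed finite-dimensional linear space. Fix $\bar s\ge s$. For each $j$ with $\log n\le2^{jd}\le n$, let $\mathcal M_j$ be spanned by $\mathcal M$ and the piecewise polynomials of degree at most $\lceil\bar s\rceil$ on $2^{jd}$ equal cubes. Put $k_j=\dim\mathcal M_j-\dim\mathcal M$.

In the inner product $\int uv\hat g$, choose orthonormal functions $v_1,v_2,\dots$ whose first $k_j$ members span the orthogonal complement of $\mathcal M$ in $\mathcal M_j$. Define

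$$\Lambda_j=n\sum_{i\le k_j}Z(\hat gv_i)^2,\qquad \Lambda=\max_j\frac{\Lambda_j-k_j}{\sqrt{2k_j}}.$$

For $0<\alpha<1$, let $l_\alpha$ be the $1-\alpha$ quantile of $\Lambda$ when the variables $\sqrt nZ(\hat gv_i)$ are independent standard normal. This quantile depends only on the integers $k_j$, so no bootstrap is needed.

**Corollary 4.1.** *Let $p>2$ and $s>s^*$. For all $P\in\mathcal P$ with $m\in\mathcal M$,*

$$|P(\Lambda>l_\alpha)-\alpha|\le Cn^{-c}.$$

*For each $s'\in[s,\bar s]$ there is a constant $C_1$ such that $P(\Lambda>l_\alpha)\to1$, uniformly over $P\in\mathcal P$ with $m\in\mathcal H(s',L)$ and*

$$\inf_{u\in\mathcal M}\|m-u\|_2\ge C_1\rho_n,\qquad\rho_n=\big(n^{-1}\sqrt{\log\log n}\big)^{2s'/(4s'+d)}.$$

The rate is that of Horowitz and Spokoiny (2001). Here it follows from a calculation with chi-square variables alone.

## APPENDIX

### A.1. Assumptions

Fix $p>2$, $s>0$ and $L>1$. Let $\mathcal F_t=\sigma(X_1,Y_1,\dots,X_t,Y_t,X_{t+1})$.

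**Assumption A.1.**

(i) The sequence $(X_t,Y_t)$ is strictly stationary, with strong mixing coefficients $\alpha(k)\le Le^{-k/L}$.

(ii) On $\{X_t\in S\}$, the error $\epsilon_t=Y_t-m(X_t)$ satisfies $E(\epsilon_t\mid\mathcal F_{t-1})=0$.

(iii) On $\{X_t\in S\}$, the variable $M_t=E(|\epsilon_t|^p\mid\mathcal F_{t-1})$ satisfies $E(M_t^2\mid X_t)\le L$.

(iv) The law of $X_t$ has a density $f$ on $S$. On $S$, both $f$ and $\sigma^2(x)=E(\epsilon_t^2\mid X_t=x)$ are $L$-Lipschitz with values in $[1/L,L]$.

**Assumption A.2.** The function $m$ belongs to $\mathcal H(s,L)$. That is, its derivatives on $S$ of orders $0,\dots,r=\lceil s\rceil-1$ are bounded by $L$, and those of order $r$ are $(s-r)$-Hölder with constant $L$.

Part (iii) holds in particular if $M_t\le L^{1/2}$. The conditional variance given the past need not be a function of $X_t$.

### A.2. Technical Lemmas

Throughout, $n$ is large. From (2.4) and Taylor's theorem,

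$$K\le Cn^{1-c},\qquad \frac{\tau\sqrt{\nu K}}n\le\frac{C\nu^{(1+a)\kappa}}n\le Cn^{-c},\qquad \|m-\Pi m\|_\infty^2+\tau^{2-2p}\le C\nu^{-1-a}. \tag{A.1}$$

We write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $d_{TV}\le\mathrm{Hel}$, that $\mathrm{Hel}^2\le2d_{TV}$, and that $\mathrm{Hel}^2$ is subadditive over product measures.

**Lemma A.1.** *Suppose Assumption A.1(i) holds. Let $h_t=h(X_t,Y_t)$ with $h$ bounded, and let $I'\subset\{1,\dots,n\}$ be an interval. With probability at least $1-e^{-c\ell^2}$,*

$$\Big|\sum_{t\in I'}(h_t-Eh_t)\Big|\le C\big\{\ell^2(|I'|\,Eh_1^2)^{1/2}+\ell^4\|h\|_\infty\big\}.$$

**Proof.** Round $h$ towards zero to a multiple of $\|h\|_\infty/n$. This changes the centred sum by at most $2\|h\|_\infty$, does not increase $Eh_1^2$, and leaves at most $3n$ values.

Split $I'$ into residue classes modulo $k=\lceil\ell^2\rceil$. If $\mathcal A$ is generated by the observations up to time $t-k$, then $E|P(h_t=v\mid\mathcal A)-P(h_t=v)|\le2\alpha(k)$ for each value $v$. Sum over $v$ and then over the members of a class. The joint law within the class is then seen to be within $3n^2\alpha(k)$ of the product law in total variation.

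Under the product law, Bernstein's inequality bounds the centred class sum by

$$C\big[\ell\{(|I'|/k+1)Eh_1^2\}^{1/2}+\ell^2\|h\|_\infty\big]$$

outside an event of probability $2e^{-\ell^2}$. Summing over the $k$ classes proves the lemma. ∎

**Lemma A.2.** *Let $(y_t)$ be a nonrandom admissible family, and let $\ell$ exceed a constant depending only on $J$. Then (2.3) defines a probability density, and $\|\bar T-T\|_1\le e^{-\ell^2/5}$. If $V\sim\bar T$ and $D$ is an independent random vector with $E|D|^4<\infty$, then*

$$\mathrm{Hel}^2(V,V+D)\le C\ell^{12}\big(|ED|^2+E|D|^4\big)+Ce^{-\ell^2/5}, \tag{A.2}$$

*where $C$ depends only on $J$.*

**Proof.** Put $Q=\sum y_ty_t^\top$ and $\Sigma=I-Q$, so that $\ell^{-1}I\preceq\Sigma\preceq I$. Let $T_0(u)=T(u+\sum y_t)$. For $\zeta=\lambda+i\omega\in\mathbb C^J$, with the dot product extended bilinearly, integration by parts gives

$$F(\zeta):=\int e^{\zeta\cdot u}T_0(u)\,du=e^{\zeta\cdot\zeta/2}\prod_t(1+\zeta\cdot y_t)e^{-\zeta\cdot y_t}.$$

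By Fourier inversion, for any real $\lambda$ and any multi-index $k$,

$$\partial^kT_0(u)=(2\pi)^{-J}\int(-\zeta)^ke^{-\zeta\cdot u}F(\zeta)\,d\omega. \tag{A.3}$$

*Tails.* For complex $w$, the identity $|1+w|^2=1+2\,\mathrm{Re}\,w+|w|^2$ implies $|(1+w)e^{-w}|\le e^{|w|^2/2}$. Also $\sum|\zeta\cdot y_t|^2=\lambda^\top Q\lambda+\omega^\top Q\omega$. Hence

$$|F(\zeta)|\le\exp\{|\lambda|^2-|\omega|^2/(2\ell)\}. \tag{A.4}$$

Taking $\lambda=u/2$ in (A.3) gives $|T_0(u)|\le\ell^{J/2}e^{-|u|^2/4}$. Therefore

$$\int_{|u|>\ell-2}|T_0|\le\tfrac14e^{-\ell^2/5}. \tag{A.5}$$

*Centre.* Let $|u|\le\ell$ and take $\lambda=\Sigma^{-1}u$, so that $|\lambda|\le\ell^2$. If $|\omega|\le\ell^3$, then $|\zeta\cdot y_t|\le2\ell^{-7}$ and $\sum|\zeta\cdot y_t|^3\le8/\ell$. Since $|\log(1+w)-w+w^2/2|\le|w|^3$ for $|w|\le1/2$, it follows that

$$e^{-\zeta\cdot u}F(\zeta)=\exp\big\{-\tfrac12u^\top\Sigma^{-1}u-\tfrac12\omega^\top\Sigma\omega+O(\ell^{-1})\big\}.$$

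Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. By (A.4), for $|k|\le2$ the region $|\omega|>\ell^3$ contributes to (A.3) at most

$$Ce^{-u^\top\Sigma^{-1}u}\int_{|\omega|>\ell^3}|\omega|^2e^{\ell^4-|\omega|^2/(2\ell)}d\omega\le Ce^{-\ell^4}\phi_\Sigma(u).$$

The same region is equally negligible in the Gaussian integral. Thus, for $|u|\le\ell$ and $|k|\le2$,

$$T_0(u)=\{1+O(\ell^{-1})\}\phi_\Sigma(u),\qquad|\partial^kT_0(u)|\le C\ell^{3|k|}\phi_\Sigma(u). \tag{A.6}$$

In particular $T_0$ is positive on the ball. Together with (A.5) and $\int T_0=1$, this proves the first assertion.

*Perturbation.* Let $D'=D\,1\{|D|\le\ell^{-2}\}$. Then

$$\mathrm{Hel}^2(V+D,V+D')\le2\ell^8E|D|^4,\qquad |ED'|\le|ED|+\ell^2E|D|^2 .$$

If $|u|\le\ell-1$ and $|v|\le\ell^{-2}$, then $\phi_\Sigma(u-v)\le e\,\phi_\Sigma(u)$. Taylor's formula and (A.6) therefore give

$$|E\,T_0(u-D')-T_0(u)|\le C\ell^6\big(|ED|+E|D|^2\big)T_0(u),\qquad|u|\le\ell-1.$$

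The contribution of this region to $\mathrm{Hel}^2(V,V+D')$ is at most $C\ell^{12}(|ED|^2+E|D|^4)$. By (A.5), both laws give its complement mass at most $e^{-\ell^2/5}$. The triangle inequality yields (A.2). ∎

**Lemma A.3.** *Under the conditions of Theorem 3.2, the following statements hold together with probability at least $1-Cn^{-c}$.*

*(a) $\|\hat m-m\|_\infty\le C\ell^7n^{-1/4}$ and $\|\hat f-f\|_\infty+\|\hat\sigma^2-\sigma^2\|_\infty\le Cn^{-c}$. Consequently (3.1) holds.*

*(b) The safeguard of Step 2 is never activated.*

*(c) For every $B$,*

$$\sum_{t\sim B}w_t\psi_B(X_t)^\top=A_B(I-R_{Bq}),\qquad\|R_{Bq}\|\le n^{-1},\qquad\sum_{t\sim B}|w_t|^2\le C\nu/n.$$

*(d) The truncation biases $b_t=m(X_t)-\hat m(X_t)-E(U_t\mid\mathcal F_{t-1})$ satisfy $\sum_B\sum_{t\sim B}b_t^2\le Cn\nu^{-1-a/2}$.*

**Proof.** We use Lemma A.1 at most $O(n\ell)$ times, so all its conclusions may be assumed to hold simultaneously.

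(a) Let $h(x,y)$ vanish for $x$ outside one pilot cube, and suppose $E(h_t^2\mid X_t)\le v$. By Lemma A.1, the normalized sum $K_0n_0^{-1}\sum_{I_0}h_t$ differs from its mean by at most

$$C\ell^7\big(v^{1/2}n^{-1/4}+\|h\|_\infty n^{-1/2}\big). \tag{A.7}$$

Apply this first to the indicator of the cube and to products of its normalized basis polynomials. This gives the bound on $\hat f$. It also shows that the normalized Gram matrix has eigenvalues bounded away from zero.

Next let $\tilde m$ be the Taylor polynomial of $m$ of degree $r$ at the centre of the cube. Since $s>d/2$, we have $|m-\tilde m|\le CK_0^{-s/d}\le Cn^{-1/4}$ there. Take $h$ to be a basis polynomial times $[y]_{n^{1/4}}-\tilde m(x)$. Then $v=O(1)$ and $\|h\|_\infty=O(n^{1/4})$. The normalized mean is $O(n^{-1/4})$, because $|y-[y]_b|\le y^2/b$. Now (A.7) and the normal equations give the bound on $\hat m$.

Finally take $h=\min(y^2,n^{1/4})$ on the cube, for which (A.7) is $O(\ell^7n^{-1/8})$. Assumption A.1(iii) bounds $E(|Y_t|^p\mid X_t)$. Hence, on the cube,

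$$E(h_t\mid X_t=x)=\sigma^2(x)+m^2(x)+O(n^{-(p-2)/8}).$$

This gives the bound on $\hat\sigma^2$. The cubes $B$ have diameter $O(n^{-c})$, so $\hat g=(1-3/\ell)\{1+O(n^{-c})\}f/\sigma^2$, which implies (3.1).

(b) and (c). Consider the weights before the safeguard is applied. Lemma A.1, part (a) and $K\le Cn^{1-c}$ give $\|I-G_{Bj}\|\le n^{-c}$ for all $B$ and $j$. Hence $\|R_{Bj}\|\le n^{-cj}$, and in particular $\|R_{Bq}\|\le n^{-1}$. The identity in (c) follows by summing $R_{B,j-1}G_{Bj}=R_{B,j-1}-R_{Bj}$ over $j$. Furthermore,

$$\sum_{t\sim B}|w_t|^2\le C\sum_{j=1}^q\frac\nu{n_j}\|R_{B,j-1}\|^2\le\frac{C\nu}n,\qquad \tau|w_t|\le\frac{C\ell^3\tau\sqrt{\nu K}}n\le\ell^{-10}.$$

It remains to bound $\sum_{t\sim B}y_ty_t^\top$. We have

$$U_t^2\le(1+\ell^{-2})\min(\epsilon_t^2,\tau^2)+(1+\ell^2)\|\hat m-m\|_\infty^2.$$

Each entry of $\min(\epsilon_t^2,\tau^2)\psi_B\psi_B^\top(X_t)$ is bounded by $C\tau^2$ and has second moment at most $C\tau^2/K$. By Lemma A.1, the sum of these matrices over $I_j$ is at most

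$$\Big[\frac{n_j}K\{f(x_B)\sigma^2(x_B)+Cn^{-c}\}+C\ell^2\tau\sqrt{n/K}+C\ell^4\tau^2\Big]I.$$

Multiply by $A_B^2/N_{Bj}^2\le C\ell^6\nu K/n^2$. By (A.1), the last two terms become $O(n^{-c})$. Therefore

$$\frac{A_B^2}{N_{Bj}^2}\sum_{t\in I_j}U_t^2\psi_B\psi_B^\top(X_t)\preceq\Big\{\frac\nu{n_j}(1-3/\ell)(1+\ell^{-2})+Cn^{-c}\Big\}I.$$

For $j=1$, the right side is at most $\{1-3/\ell+O(\ell^{-2})\}I$. The terms with $j\ge2$ enter $\sum y_ty_t^\top$ multiplied by $R_{B,j-1}$ and its transpose, so together they contribute $O(n^{-c})$. Thus $\sum_{t\sim B}y_ty_t^\top\preceq(1-2/\ell)I$. This proves (b), and hence (c).

(d) When $\|\hat m-m\|_\infty\le1$ and $\tau\ge2$,

$$|b_t|\le E\big(|\epsilon_t|1\{|\epsilon_t|>\tau/2\}\mid\mathcal F_{t-1}\big)\le(\tau/2)^{1-p}M_t .$$

By Markov's inequality, $\sum_tM_t^21\{X_t\in S\}\le n\nu^{a/2}$ outside an event of probability $L\nu^{-a/2}$. Now use $\tau^{2-2p}=\nu^{-1-a}$. ∎

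### A.3. Proofs of Theorems 3.1–3.4 and Corollary 4.1

**Proof of Theorem 3.1.** Let $T_B$ be the function (2.2) for the family labelled $B$. With $E_\eta$ denoting expectation over the exponential variables only, define

$$T^\circ(z_1,\dots,z_K)=\prod_BE_\eta T_B\Big(z_B+\sum_{t:B_t=B}\mu_t\eta_t\Big).$$

Given $\mathcal G_N$, the density of the vector in the theorem is the same expression with $\bar T_B$ in place of $T_B$. By Lemma A.2, the two functions differ in $L^1$ by at most $(1+e^{-\ell^2/5})^K-1$. In particular $\|T^\circ\|_1$ is bounded by a constant.

Since $E\,e^{-iv\eta_t}=(1+iv)^{-1}$, the Fourier transform of $T^\circ$ at $(\omega_1,\dots,\omega_K)$ is

$$\exp\Big(-\frac12\sum_B|\omega_B|^2\Big)\prod_{t=1}^N\frac{1+i\omega_{B_t}\cdot y_t}{1+i\omega_{B_t}\cdot\mu_t}.$$

Both $B_t$ and $\mu_t$ are predictable. Each factor in the product is therefore bounded and has conditional mean one given $\mathcal G_{t-1}$. For any $A\in\mathcal G_0$, Fubini's theorem and uniqueness of Fourier transforms now give

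$$E(1_AT^\circ)=P(A)\,\phi^{\otimes K}.$$

Thus the signed measure $T^\circ\,dP\,dz$ coincides with $P\otimes N(0,I)$ on the product of $\mathcal G_0$ and the Borel sets. The required distance is at most $\tfrac12\{(1+e^{-\ell^2/5})^K-1\}$. This is at most $Ke^{-\ell^2/5}$ when $Ke^{-\ell^2/5}\le1$, and otherwise the claim is trivial. ∎

**Proof of Theorem 3.2.** Assertion (3.1) is part of Lemma A.3. Write $\Pi m=\sum_B\psi_B^\top\beta_B$. For $t>n_0$ with $X_t\in S$, put

$$\mu_t=E(y_t\mid\mathcal F_{t-1})=w_t\{m(X_t)-\hat m(X_t)-b_t\}.$$

Set $y_t=\mu_t=0$ when $X_t\notin S$. For the purposes of the proof only, introduce independent standard exponential variables $\eta_t$ and define

$$D_B=A_B\beta_B-\sum_{t\sim B}w_t\hat m(X_t)-\sum_{t\sim B}\mu_t\eta_t .$$

Then

$$A_B\hat\beta_B+D_B=A_B\beta_B+V_B-\sum_{t\sim B}\mu_t\eta_t .$$

The safeguard makes every family admissible, so Theorem 3.1 applies with $\mathcal G_t=\mathcal F_{n_0+t}$. Jointly with $\hat g$, the vector $(A_B\hat\beta_B+D_B)_B$ is therefore within $Ke^{-\ell^2/5}$ of $(A_B\beta_B+\xi_B)_B$. Here the $\xi_B$ are independent standard normal vectors, independent of $\hat g$.

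We next show that the $D_B$ can be dropped. Condition on $\mathcal F_n$ and work on the event of Lemma A.3. By part (c), the mean $\bar D_B=E_\eta D_B$ is

$$\bar D_B=A_BR_{Bq}\beta_B-\sum_{t\sim B}w_t\{(m-\Pi m)(X_t)-b_t\}.$$

The Cauchy–Schwarz inequality, (A.1) and parts (c) and (d) yield

$$\sum_B|\bar D_B|^2\le\frac{C\nu}{n^2}+\frac{C\nu}n\big(n\nu^{-1-a}+n\nu^{-1-a/2}\big)\le Cn^{-c}. \tag{A.8}$$

Let $v_B=\sum_{t\sim B}|\mu_t|^2$. By parts (a) and (c),

$$v_B\le C\ell^{14}n^{-1/2}+\frac{C\nu}n\sum_{t\sim B}b_t^2.$$

Part (d) and (A.1) then give

$$\sum_Bv_B^2\le C\ell^{28}K/n+C\nu^{-a}\le Cn^{-c}. \tag{A.9}$$

Since $D_B-\bar D_B=-\sum_{t\sim B}\mu_t(\eta_t-1)$ is a sum of independent centred vectors, $E_\eta|D_B|^4\le C(|\bar D_B|^4+v_B^2)$. Given $\mathcal F_n$, all the $V_B$ and $D_B$ are independent. Summing (A.2) over the cubes and using (A.8) and (A.9), we find that the conditional squared Hellinger distance between $(A_B\hat\beta_B)_B$ and $(A_B\hat\beta_B+D_B)_B$ is at most $Cn^{-c}$.

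The exceptional event has probability at most $Cn^{-c}$. It follows that

$$d_{TV}\big\{(\hat g,(\hat\beta_B)_B),\ (\hat g,(\beta_B+\xi_B/A_B)_B)\big\}\le Cn^{-c}.$$

Apply Step 4 to both vectors, which cannot increase the distance. For the second vector, given $\hat g$, the first term of $Z(h)$ is Gaussian with mean $\int h\,\Pi m$ and variance $\int(\Pi h)^2/(\nu\hat g)$. The second term is independent of it and has variance $\int(h-\Pi h)^2/(\nu\hat g)$. Because $\hat g$ is constant on each cube, these variances add to $\int h^2/(\nu\hat g)$. The conditional law is thus $\mathbb W(\Pi m,\nu\hat g)$.

When (3.1) holds, the Kullback–Leibler divergence of this law from $\mathbb W(m,\nu\hat g)$ is

$$\tfrac12\nu\int\hat g\,(m-\Pi m)^2\le C\nu^{-a}.$$

Pinsker's inequality completes the proof. ∎

**Proof of Theorem 3.3.** Put $\nu=n^\gamma$ and $\rho=\lambda\nu^{-1/2}$, where $\lambda>0$ is fixed. Let $\varphi\ne0$ be smooth and supported in $(-\frac12,\frac12)^d$, with $|\varphi|\le1$. In this proof, partition $S$ into $K=k^d$ cubes, where $k=\lfloor c_1\rho^{-1/s}\rfloor$. For signs $\theta_B=\pm1$, define

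$$\varphi_B(x)=\varphi\{k(x-x_B)\},\qquad m_\theta=\rho\sum_B\theta_B\varphi_B .$$

If $c_1$ is small enough, independently of $\lambda$, then $m_\theta\in\mathcal H(s,L)$ for large $n$.

Let $\delta=(\Gamma\rho)^{p/(p-1)}$ for a large constant $\Gamma$, and put

$$\sigma_0^2=\frac{1+m_\theta^2-m_\theta^2/\delta}{1-\delta}.$$

This function does not depend on $\theta$, since the bumps have disjoint supports. It tends uniformly to one, since $p>2$.

Generate independent pairs as follows. Let $X_t$ be uniform on $S$. With probability $\delta$, call $t$ an outlier and set $Y_t=m_\theta(X_t)/\delta$. Otherwise set $Y_t=\pm\sigma_0(X_t)$ with a fair sign. The conditional mean is $m_\theta$ and the conditional variance is one. Moreover,

$$M_t\le1+o(1)+\delta^{1-p}\rho^p=1+o(1)+\Gamma^{-p}.$$

Since $L>1$, these laws belong to $\mathcal P$ for large $n$, once $\Gamma$ is large enough.

Give the $\theta_B$ independent fair signs. For a process $Z$, consider

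$$\Xi(\theta,Z)=K^{-1/2}\sum_B\theta_B\,\mathrm{sign}\,Z(\varphi_B),$$

with $\mathrm{sign}\,0=1$. Under $\mathbb W(m_\theta,c_0\nu)$, the summands are independent signs with mean $2\Phi(\lambda c_0^{1/2}\|\varphi\|_2K^{-1/2})-1$. Hence $\Xi$ converges in law to $N(c_2\lambda,1)$, where $c_2=(2c_0/\pi)^{1/2}\|\varphi\|_2$.

Now take $Z=\tilde Z_n$, and let $N_o$ be the number of outliers. The data depend on $\theta$ only through the cubes that contain an outlier. Replace the signs of those cubes by fresh fair signs, and call the result $\theta'$. Then $\theta'$ is a vector of independent fair signs, independent of $\tilde Z_n$. Consequently $\Xi(\theta',\tilde Z_n)$ converges in law to $N(0,1)$, and

$$\Xi(\theta,\tilde Z_n)\le\Xi(\theta',\tilde Z_n)+2N_o/\sqrt K .$$

The last term has mean

$$2n\delta/\sqrt K\le C_2n\rho^{2\kappa}=C_2\lambda^{2\kappa}n^{1-\gamma\kappa},$$

where $C_2$ does not depend on $\lambda$. Its variance is at most $4n\delta/K\to0$.

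Compare the two probabilities of the event $\{\Xi>c_2\lambda/2\}$. Their difference is at most the average over $\theta$ of the total variation distance in the theorem. The lower limit in the theorem is therefore at least

$$\Phi(c_2\lambda/2)-\Phi\big(-c_2\lambda/2+C_2\lambda^{2\kappa}1\{\gamma\kappa=1\}\big).$$

If $\gamma\kappa>1$, let $\lambda\to\infty$. If $\gamma\kappa=1$, the expression is positive for small $\lambda$, because $2\kappa>1$. ∎

**Proof of Theorem 3.4.** For the upper bound, apply Theorem 3.2 with $\gamma=1$. When (3.1) holds, adding independent noise lowers the information density from $n\hat g$ to $(1-4/\ell)nf/\sigma^2$. Any white noise procedure can then be applied. Since the loss lies in $[0,1]$, its risk changes by at most $Cn^{-c}$.

For the lower bound, restrict attention to independent pairs with Gaussian errors. Any design mass outside $S$ is placed at a fixed point, where $Y_t=0$. It suffices to generate this submodel from $\mathbb W(m,\iota)$, with $\iota=(1+1/\ell)nf/\sigma^2$, up to total variation $Cn^{-c}$. By (A.1) and Pinsker's inequality, replacing $m$ by $\Pi m$ changes each of the two models by at most $Cn^{-c}$. We may thus take $m=\sum_B\psi_B^\top\beta_B$.

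Let $\Omega_B=\int\psi_B\psi_B^\top\iota$. The statistics $\tilde\beta_B=\Omega_B^{-1}Z(\iota\psi_B)$ are independent, with laws $N(\beta_B,\Omega_B^{-1})$. Draw the design independently of $Z$. Let $\Psi_B$ be the matrix with rows $\psi_B(X_t)^\top/\sigma(X_t)$, for $X_t\in B$.

We have $E\Psi_B^\top\Psi_B=\Omega_B/(1+1/\ell)$ and $\Omega_B\succeq c(n/K)I$. By Lemma A.1 and (A.1), $\Psi_B^\top\Psi_B\preceq\Omega_B$ for all $B$, with probability at least $1-Cn^{-c}$. On that event $\Psi_B\Omega_B^{-1}\Psi_B^\top\preceq I$. Add to $\Psi_B\tilde\beta_B$ an independent $N(0,I-\Psi_B\Omega_B^{-1}\Psi_B^\top)$ vector. The sum has conditional law $N(\Psi_B\beta_B,I)$. Multiplying its coordinates by $\sigma(X_t)$ gives the required responses. ∎

**Proof of Corollary 4.1.** By Theorem 3.2, we may replace $Z$ by $Z^*$ at a cost of $Cn^{-c}$. Given $\hat g$, the variables $\sqrt nZ^*(\hat gv_i)$ are independent and normal, with unit variances and means $\sqrt n\int mv_i\hat g$. The means vanish when $m\in\mathcal M$, which proves the first assertion.

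There are $O(\log n)$ indices $j$, and $k_j\ge c\log n$ for each of them. The inequality $P(\chi^2_k\ge k+2\sqrt{kx}+2x)\le e^{-x}$ of Laurent and Massart (2000) therefore gives $l_\alpha\le C\sqrt{\log\log n}$.

Choose $j$ with $2^{-js'}\asymp\rho_n$. This index is in the allowed range, and $n\rho_n^2\asymp\sqrt{k_j\log\log n}$. When (3.1) holds, Pythagoras' theorem shows that $\Lambda_j$ is a chi-square variable with noncentrality

$$\Delta\ge n\big(cC_1^2\rho_n^2-C2^{-2js'}\big).$$

For large $C_1$, this exceeds both $2l_\alpha\sqrt{2k_j}$ and $\sqrt{k_j\log\log n}$. The variable $\Lambda_j$ has mean $k_j+\Delta$ and variance $2k_j+4\Delta$. By Chebyshev's inequality, the conditional probability of acceptance is at most $4(2k_j+4\Delta)/\Delta^2$, which tends to zero uniformly. ∎
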